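\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\col}{\operatorname{col}}

\title{\Large\bf Posterior Asymptotic Normality for an Individual Coordinate\\ under Log-concave Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear model $Y=Xb+\epsilon$ with $p$ coefficients and an $s$-sparse truth, Yang constructed a prior under which the posterior of one coordinate is asymptotically normal around an efficient estimator, provided $s\log p=o(\sqrt n)$. That prior mixes over exponentially many supports. We obtain the same conclusion from an explicit log-concave prior, whose posterior can be sampled in polynomial time. The normal approximation holds in total variation, uniformly over all sparse signals, with error $O(s\log p/\sqrt n)$. The construction extends to correlated designs and, for Gaussian designs in which the covariate of interest is independent of the others, to $s\log p=o(n)$. We also find the weakest hypothesis for the uniform theorem. On an arbitrary design, it holds for some log-concave prior if and only if a uniformly efficient estimator exists, and log-concave priors attain the best approximation error of all priors up to a universal constant.
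\end{abstract}

\section{Introduction.}

We work with the model
\begin{equation}\label{model}
Y=Xb+\epsilon,\qquad \epsilon\sim\N(0,I_n),
\end{equation}
where $X$ has columns $X_1,\dots,X_p$ and $p\ge2$ may be far larger than $n$. The aim is a credible interval for $b_1$. The data have the law $\PP_\beta=\N(X\beta,I_n)$ for some $\beta$ in
\[
\B_s=\{\beta\in\R^p:|\beta_{-1}|_0\le s\},\qquad s\ge1 .
\]
Here $\beta_{-1}=(\beta_2,\dots,\beta_p)$, $|\cdot|_0$ counts nonzero entries, and $|\cdot|$ is the Euclidean norm. Priors may depend on $X$ but not on $Y$. We write $\mu_Y$ for the posterior and for expectation under it. The symbol $\E_\beta$ averages over both $Y\sim\PP_\beta$ and $b\sim\mu_Y$.

The de-biasing method of Zhang and Zhang~\cite{ZZ} gives estimators that are efficient in the sense that
\begin{equation}\label{eff}
\hat\beta_1=\beta_1+\frac{X_1^T\epsilon}{|X_1|^2}+o_p\Big(\frac1{|X_1|}\Big).
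\end{equation}
Yang~\cite{Yang} proved a Bayesian counterpart under the following conditions.

\begin{assumption}\label{a1}
$\max_{j\ge2}|X_1^TX_j|/|X_1|^2\le c_1\sqrt{(\log p)/n}$ for a constant $c_1>0$.
\end{assumption}
\begin{assumption}\label{a2}
For constants $c_2,\kappa>0$, we have $|Xd|\ge\kappa\sqrt n\,|d_J|$ whenever $|J|\le3s$ and $|d_{J^c}|_1\le c_2|d_J|_1$.
\end{assumption}
\begin{assumption}\label{a3}
$s\log p=o(\sqrt n)$.
\end{assumption}

\begin{theorem}[Yang~\cite{Yang}]\label{yang}
Let Assumptions~\ref{a1}--\ref{a3} hold and $|X_1|=O(\sqrt n)$. For some prior and some estimator satisfying~\eqref{eff}, the bounded-Lipschitz distance between $\mathcal L(|X_1|(b_1-\hat\beta_1)\mid Y)$ and $\N(0,1)$ tends to zero in $\PP_\beta$-probability.
\end{theorem}

Yang gives $b_{-1}$ the model selection prior of Gao, van der Vaart and Zhou~\cite{GVZ}, for which no efficient posterior sampler is known. Later work has dealt with computation by replacing the posterior with another distribution. Castillo, L'Huillier, Ray and Travis~\cite{CLRT} prove normality for a variational approximation, also for several coordinates. Their guarantee concerns the minimizer of a non-convex objective, and they leave general correlated designs open. Wu, Narisetty and Yang~\cite{WNY} use a conditional quasi-posterior, and Chen, Fang and Liu~\cite{CFL} correct the draws afterwards. These two methods allow correlated designs, but their output is not the posterior of a prior in model~\eqref{model}. Provable samplers for model selection posteriors require signal strength conditions~\cite{YWJ}, or $n$ at least of order $p$~\cite{MW}, or random measurement ensembles~\cite{KSTZ,LXC}. The Laplace prior does give a tractable posterior, but that posterior contracts far too slowly~\cite[Theorem 7]{CSV} for Yang's argument to apply.

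Our goal is to show that a log-concave prior suffices. Let $z$ be a unit vector in the column space $\col(X)$ with $\tau:=z^TX_1>0$. \emph{Except in Theorem~\ref{ext}(a), the results take $z=X_1/|X_1|$, so that $\tau=|X_1|$.} We measure the quality of a prior $\Pi$ by
\[
\Err(\Pi)=\sup_{\beta\in\B_s}\E_\beta\big\|\mathcal L(\Theta\mid Y)-\N(0,1)\big\|_{TV},
\qquad \Theta=\tau(b_1-\beta_1)-z^T\epsilon .
\]
A law within total variation $u\le1/4$ of $\N(0,1)$ has its medians in $[-4u,4u]$. So $\Err(\Pi)\to0$ gives the conclusion of Theorem~\ref{yang} in total variation and uniformly over $\B_s$, with the posterior median as $\hat\beta_1$.

The explicit prior is built from the LASSO, and uses the two conventions customary in its analysis~\cite{BRT}. Theorem~\ref{sharp} below does without them.

\begin{assumption}\label{a4}
$\max_j|X_j|\le c_0\sqrt n$ for a constant $c_0$, and $c_2>1$ in Assumption~\ref{a2}.
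\end{assumption}

\begin{theorem}\label{main}
Under Assumptions~\ref{a1}, \ref{a2} and~\ref{a4}, the prior $\Pi$ of Section~\ref{sec:prior}, which depends only on $X,c_0,c_1,c_2$, has the following properties.
\begin{enumerate}
\item[(i)] It has a proper log-concave density on $\R^p$.
\item[(ii)] For a constant $C=C(c_0,c_1,c_2,\kappa)$, and with $\hat\beta_1$ the posterior mean,
\[
\Err(\Pi)+\sup_{\beta\in\B_s}\E_\beta\big|\tau(\hat\beta_1-\beta_1)-z^T\epsilon\big|\le C\,\frac{s\log p}{\sqrt n}.
\]
\item[(iii)] For every $Y$, the posterior can be sampled within total variation $\eta$ in a number of steps polynomial in $n$, $p$, $1/\eta$ and $\log(2+1/\varsigma)$, where $\varsigma$ is the smallest nonzero singular value of $X$.
\end{enumerate}
\end{theorem}

A step is an operation of real arithmetic, a scalar random draw, or the solution of a convex quadratic program of LASSO type. To our knowledge, this is the first posterior that is proved to be both asymptotically normal and samplable in polynomial time under a restricted eigenvalue condition, with no condition on the signal strength. With other tuning, the same prior dispenses with Assumption~\ref{a1} or with Assumption~\ref{a3}.

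\begin{theorem}\label{ext}
\begin{enumerate}
\item[(a)] Let Assumptions~\ref{a2} and~\ref{a4} hold, and let $X_1$ lie in the span of the other columns. Take any unit $z\in\col(X)$ with $\tau>0$ and $\max_{j\ge2}|z^TX_j|\le c_3\sqrt{\log p}$. Then the prior of Section~\ref{sec:prior} satisfies (i), (iii) and
\[
\Err(\Pi)\le C(c_0,c_2,c_3,\kappa)\,\big(s\log p/\sqrt n\big)^{1/2}.
\]
\item[(b)] Let $p>n$ and $s\log p=o(n)$. Let $X$ be independent of $\epsilon$, with independent $\N(0,\Sigma)$ rows. Suppose that $\Sigma_{1j}=0$ for $j\ge2$ and that the eigenvalues of $\Sigma$ lie in $[1/c_4,c_4]$. Then the prior of Section~\ref{sec:prior} satisfies (i) and (iii) with probability tending to one, and $\Err(\Pi)\to0$, where $\E_\beta$ now also averages over $X$.
\end{enumerate}
\end{theorem}

\begin{remark}\upshape
The span condition in (a) holds whenever $X_2,\dots,X_p$ span $\R^n$. Suppose the rows of $X$ are i.i.d.\ sub-Gaussian with a well-conditioned covariance $\Sigma$, and $\log p=o(n)$. Javanmard and Montanari~\cite{JM14} minimize $|Xu|$ subject to $|X^TXu/n-e_1|_\infty\le C\sqrt{(\log p)/n}$, and show that $u=\Sigma^{-1}e_1$ is feasible with high probability. The minimizer gives an admissible $z=Xu/|Xu|$ with $n/\tau^2\le(1+o_p(1))(\Sigma^{-1})_{11}$. Thus (a) reproduces their confidence intervals as credible intervals, with no sparsity of $\Sigma^{-1}$. Part (b) is a counterpart of the frequentist results for Gaussian designs in~\cite{JM18,BZ}.
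\end{remark}

The last result has no design conditions. Let $\delta^*=\delta^*(X,s)\in[0,\infty]$ be the infimum of those $\delta>0$ for which some estimator satisfies
\begin{equation}\label{dstar}
\sup_{\beta\in\B_s}\PP_\beta\big\{|\tau(\hat\beta_1-\beta_1)-z^T\epsilon|>\delta\big\}\le1/10 .
\end{equation}

\begin{theorem}\label{sharp}
There is a universal constant $C$ such that, for every $s$ and every $X$ with $X_1\ne0$,
\[
\frac{\delta^*\wedge1}{40}\ \le\ \inf_{\Pi}\Err(\Pi)\ \le\ \inf_{\Pi\ \text{\rm log-concave}}\Err(\Pi)\ \le\ C(\delta^*\wedge1).
\]
In particular, log-concave priors with $\Err(\Pi)\to0$ exist if and only if some estimator satisfies~\eqref{eff} uniformly over $\B_s$. Under the hypotheses of Theorem~\ref{yang}, $\delta^*=O(s\log p/\sqrt n)$.
\end{theorem}

\begin{remark}\upshape
Theorem~\ref{sharp} contains Theorem~\ref{yang}. Its prior depends on $s$, and we do not claim that it can be computed efficiently. Also, all our priors have dense draws. Unlike Yang's, they come with no $l_1$ contraction for the whole vector $b$. In Theorem~\ref{main}, the LASSO summary $v_+(Xb)$ of a draw, defined below, does have expected $l_1$ error $O(s\sqrt{(\log p)/n})$, by Lemmas~\ref{loc} and~\ref{lasso}.
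\end{remark}

\section{The prior and the ideas behind it.}

\subsection{What does de-biasing require?}

Put $a=X^Tz-\tau e_1$, so that $a_1=0$ and $a_j=z^TX_j$ for $j\ge2$. Write
\[
m=Xb,\qquad t=a^Tb,\qquad \Delta=t-a^T\beta .
\]
Then $\tau b_1=z^Tm-t$, which for $z=X_1/|X_1|$ is Yang's reparametrization. Consequently
\begin{equation}\label{theta}
\Theta=z^T(m-Y)-\Delta .
\end{equation}
The first term is nearly standard normal if the prior is nearly flat in $z^Tm$. Yang makes $\Delta$ small by making $|b_{-1}-\beta_{-1}|_1$ small, which is why a sparse prior appears. We control only the scalar $\Delta$. Two cases will recur.

\emph{Case A: $X_1$ is in the span of the other columns.} Some $d$ has $Xd=0$ and $d_1=1$, hence $a^Td=-\tau\ne0$. So $(m,t)$ ranges over all of $\col(X)\times\R$.

\emph{Case B: otherwise.} Now $Xd=0$ forces $d_1=0$ and $a^Td=0$. So $a=X^Tq$ for some $q\in\col(X)$, and $t=q^Tm$. Note that $q^TX_1=a_1=0$.

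\subsection{De-biasing with a difference of convex functions.}

A posterior draw of $m$ resembles $X\beta$ plus noise, and a LASSO fit to $m$ estimates $a^T\beta$ well. We would like the prior to tie $t$ to such an estimate $f(m)$ through a penalty $|t-f(m)|$. This penalty is not convex. However, if $f$ is a difference of two convex functions, adding their sum restores convexity, a classical device~\cite{Hartman}. We need two such functions whose sum shrinks $m$ only mildly.

Set
\[
\xi=\frac{c_2-1}{3(c_2+1)},\qquad \lambda=\frac{12c_0}{\xi}\sqrt{n\log p},
\]
and let $K>0$ satisfy $K|a|_\infty\le\xi\lambda$. For $\sigma\in\{-1,0,1\}$ define
\begin{equation}\label{phi}
\varphi_\sigma(m)=\min_{v\in\R^p}\Big\{\tfrac12|m-Xv|^2+\lambda|v_{-1}|_1-\sigma Ka^Tv\Big\}.
\end{equation}
The last two terms total at least $(1-\xi)\lambda|v_{-1}|_1$, so the minimum is attained and $0\le\varphi_\sigma(m)\le|m|^2/2$. Let $v_\sigma=v_\sigma(m)$ be the minimizer with the smallest $|v_{-1}|$, and let $r_\sigma=m-Xv_\sigma$. The function $\varphi_\sigma$ is a Moreau envelope, a tilted form of Selesnick's generalized Huber function~\cite{Sel}. It is therefore convex and differentiable, with gradient $r_\sigma$. The optimality conditions in~\eqref{phi} give
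\begin{equation}\label{kkt}
X_1^Tr_\sigma=0,\qquad |X^Tr_\sigma+\sigma Ka|_\infty\le\lambda .
\end{equation}

Define $\bar\varphi=(\varphi_++\varphi_-)/2$ and $f=(\varphi_--\varphi_+)/(2K)$. Inserting each of $v_+,v_-$ into the other's objective gives
\begin{equation}\label{sandwich}
a^Tv_-(m)\le f(m)\le a^Tv_+(m).
\end{equation}
So $f$ lies between two LASSO estimates of $a^T\beta$. Moreover
\begin{equation}\label{dc}
\bar\varphi(m)+K|t-f(m)|=\max_{\sigma=\pm1}\{\varphi_\sigma(m)+\sigma Kt\},
\end{equation}
which is convex in $(m,t)$.

\subsection{The prior.}\label{sec:prior}

Let $0<\rho\le\xi/4$ and $L=\rho K$. Let $Q$ be the orthogonal projection onto $\{d:Xd=0,\ a^Td=0\}$. The prior has density proportional to $e^{-V(b)}$, where
\begin{equation}\label{prior}
V(b)=\rho\,\bar\varphi(Xb)+L\,|a^Tb-f(Xb)|+\frac{|z^TXb|}{\sqrt n}+\frac{|Qb|^2}2 .
\end{equation}
The tuning is as follows.
\begin{itemize}
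\item Theorem~\ref{main}: $\rho=\xi/4$ and $K=12\sqrt n/c_1$.
\item Theorem~\ref{ext}(a): $\rho=\xi n^{-1/4}/4$ and $K=12c_0\sqrt n/c_3$.
\item Theorem~\ref{ext}(b): $\rho=\xi/4$ and any $K\to\infty$ with $K^2s\log p=o(n)$. Here $c_2=3$, and $c_0$ is specified in Section~\ref{sec:ext}.
\end{itemize}
The requirement $K|a|_\infty\le\xi\lambda$ follows from the hypotheses in the first two settings. In the third it holds with probability tending to one, and any prior may be used when it fails.

By~\eqref{dc}, $V$ is convex. Consider a sublevel set of $V$. On it $\varphi_+(m)$ is bounded, so $m$ stays within bounded distance of the line through $X_1$. Since $z^Tm$ is bounded and $\tau>0$, $m$ is bounded. Then $t$ and $Qb$ are bounded, and hence so is $b$. Thus $e^{-V}$ is integrable, which proves (i).

Under the posterior, $Qb$ is standard normal on the range of $Q$ and independent of $(m,t)$. In Case A, $t-f(m)$ is independent of $m$ and has the Laplace law with scale $1/L$. In both cases $m$ has a density on $\col(X)$ proportional to
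\begin{equation}\label{marg}
\exp\big(-\tfrac12|Y-m|^2-\Psi(m)\big),\qquad \Psi\text{ convex},\quad |X^T\nabla\Psi|_\infty\le\xi\lambda/2\ \text{ a.e.}
\end{equation}
Indeed, $\Psi(m)-|z^Tm|/\sqrt n$ equals $\rho\bar\varphi(m)$ in Case A and $\rho\max_{\sigma=\pm1}\{\varphi_\sigma(m)+\sigma Kq^Tm\}$ in Case B. By~\eqref{kkt}, $|X^T\nabla\Psi|_\infty\le\rho\lambda+c_0\le\xi\lambda/2$.

\section{Proof of Theorem~\ref{main}.}\label{sec:main}

We use three standard facts about a probability density proportional to $e^{-U}$ on a Euclidean space, where $U$ is finite, convex and of at most quadratic growth. Below, $\partial$ is a fixed directional derivative.
\begin{enumerate}
\item[(F1)] $\E[\psi\,\partial U]=\E[\partial\psi]$ for Lipschitz $\psi$, by integration by parts.
\item[(F2)] If $U-|\cdot|^2/2$ is convex, every $1$-Lipschitz $F$ has variance at most $1$, and $\PP\{|F-\E F|>u\}\le2e^{-u^2/2}$; see~\cite[Chapter 5]{Ledoux}.
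\item[(F3)] If $\Theta$ is affine, $\partial\Theta=1$ and $\partial U=\Theta+R$, then $|\E\Theta|\le\E|R|$ and $\|\mathcal L(\Theta)-\N(0,1)\|_{TV}\le2\E|R|$.
\end{enumerate}
The first claim of (F3) is (F1) with $\psi=1$. The second is Stein's method, which is applied to other semiparametric posteriors in~\cite{Rosa}. For a Borel set $A$, the equation $\psi'(x)-x\psi(x)=1_A(x)-\N(0,1)(A)$ has a Lipschitz solution with $|\psi|\le2$ \cite[Lemma 2.4]{CGS}. By (F1), the left side has expectation $\E[\psi(\Theta)R]$ at $x=\Theta$.

The argument rests on two lemmas about the Euclidean distance
\[
D=D(m)=\operatorname{dist}\big(m-X\beta,\ \{e\in\R^n:|X^Te|_\infty\le\xi\lambda\}\big).
\]
They are proved at the end of this section.

\begin{lemma}\label{loc}
Let $\max_j|X_j|\le c_0\sqrt n$ and $Y\sim\PP_\beta$. Given $Y$, let $m$ have any density of the form~\eqref{marg}. Then $\PP\{D>0\}\le4p^{-7/2}$, and $\E D^4$ is bounded by a universal constant.
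\end{lemma}

\begin{lemma}\label{lasso}
Under Assumptions~\ref{a2} and~\ref{a4}, for all $\beta\in\B_s$, all $m$ and $\sigma\in\{-1,0,1\}$,
\[
\tfrac14|X(v_\sigma-\beta)|^2+\xi\lambda|v_\sigma-\beta|_1\le2D^2+\frac{16\lambda^2s}{\kappa^2n}.
\]
\end{lemma}

Let $B=\max_{\sigma=\pm1}|a^T(v_\sigma-\beta)|$. Since $|a|_\infty\le\xi\lambda/K$, the lemmas and~\eqref{sandwich} give
\begin{equation}\label{B}
|f(m)-a^T\beta|\le B,\qquad \bar B:=(\E_\beta B^2)^{1/2}\le C\,\frac{s\log p}{K}.
\end{equation}

The posterior has potential $U(b)=|Y-Xb|^2/2+V(b)$. For $d\in\R^p$, let $\partial_d$ be the derivative along $(I-Q)d$. By~\eqref{dc}, almost everywhere,
\begin{equation}\label{grad}
\partial_dU=(Xd)^T\Big(m-Y+\rho r_\sigma+\frac{\iota z}{\sqrt n}\Big)+\sigma L\,a^Td .
\end{equation}
Here $\iota$ is the sign of $z^Tm$, and $\sigma$ is the sign of $t-f(m)$, taken as $+1$ in a tie.

\medskip\noindent\emph{The bias.} We show that
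\begin{equation}\label{delta}
\E_\beta|\Delta|\le\frac3{2L}+2\bar B .
\end{equation}
In Case A this follows from~\eqref{B} and $\mu_Y|t-f(m)|=1/L$, for any $z$.

In Case B, with $z=X_1/|X_1|$, take $d$ with $Xd=q$. Then $a^Td=|q|^2$, $q^Tz=0$, $q^T(m-Y)=\Delta-q^T\epsilon$ and $q^Tr_\sigma=\Delta-a^T(v_\sigma-\beta)$. Applying (F1) with $\psi=\Delta$ yields
\[
\mu_Y\Big[\Delta(\Delta-q^T\epsilon)+\rho\Delta\big(\Delta-a^T(v_\sigma-\beta)\big)+L|q|^2\sigma\Delta\Big]=|q|^2 .
\]
The first term in the bracket is at least $\Delta^2/2-(q^T\epsilon)^2/2$, and the second is at least $-B^2/4$. For the third, $\sigma\Delta\ge|t-f(m)|-B\ge|\Delta|-2B$. Rearranging and averaging over $Y$, we find that $u=\E_\beta|\Delta|$ is finite and
\[
\frac{u^2}2-\frac{\bar B^2}4\le L|q|^2\Big(\frac3{2L}+2\bar B-u\Big).
\]
If~\eqref{delta} failed, the left side would be positive and the right side would not. This proves~\eqref{delta}.

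\medskip\noindent\emph{Normality.} Take $d=e_1/|X_1|$, so that $Xd=z$, $a^Td=0$ and $\partial_d\Theta=1$. By~\eqref{theta} and~\eqref{grad},
\begin{equation}\label{R}
\partial_dU=\Theta+R,\qquad R=\Delta+\rho z^Tr_\sigma+\iota/\sqrt n .
\end{equation}
Here $z^Tr_\sigma=0$ by~\eqref{kkt}. Both $K$ and $L$ are constant multiples of $\sqrt n$, so \eqref{B} and~\eqref{delta} give $\E_\beta|R|\le Cs\log p/\sqrt n$. Since $\mu_Y\Theta=\tau(\hat\beta_1-\beta_1)-z^T\epsilon$, part (ii) follows from (F3).

\medskip\noindent\emph{Sampling.} This part applies to all three tunings. It suffices to sample $m$ from~\eqref{marg}, because $t$ and $Qb$ then have explicit laws and $b$ is recovered by linear algebra.

We use the rounding and sampling algorithms of Lov\'asz and Vempala~\cite{LV06,LV07}. Suppose a positive log-concave density on $\R^k$ can be evaluated up to a constant, and a point is known where it is at least $1/e$ of its maximum. Suppose its total variance is at most $M^2$, and each level set of probability at least $1/8$ contains a ball of radius $1/M$. Then it can be sampled within total variation $\eta$ using a number of evaluations and operations polynomial in $k$, $\log M$ and $1/\eta$.

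Let $U_0$ be the potential in~\eqref{marg} and $k=\operatorname{rank}X$. One evaluation of $U_0$ requires solving two problems~\eqref{phi}. The function $\Psi$ is $\Lambda$-Lipschitz with $\Lambda=1+\lambda\sqrt p/\varsigma$. So the mode $m^*$ lies within $\Lambda$ of the projection of $Y$ onto $\col(X)$, and the ellipsoid method finds the starting point. The total variance is at most $n$ by (F2). Finally,
\[
\tfrac12|m-m^*|^2\le U_0(m)-U_0(m^*)\le3\Lambda|m-m^*|,
\]
where the upper bound is for $|m-m^*|\le1$. Hence $\{U_0\le U_0(m^*)+u\}$ contains a ball of radius $(u\wedge1)/(3\Lambda)$ and has probability at most $e(3\Lambda\sqrt{2u})^k$. Probability at least $1/8$ therefore forces $u\ge1/(C\Lambda^2)$. So $M=C(\Lambda^3+\sqrt n)$ is admissible, and (iii) follows.\qed

\begin{proof}[Proof of Lemma~\ref{loc}]
Let $\bar m$ be the mean of $m$ given $Y$. By (F1) and~\eqref{marg}, $|X^T(\bar m-Y)|_\infty\le\xi\lambda/2$. Put $\mathcal C=\{e:|X^Te|_\infty\le\xi\lambda/4\}$. Since $m-X\beta=(m-\bar m)+(\bar m-Y)+\epsilon$,
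\[
D\le\operatorname{dist}(m-\bar m,\mathcal C)+\operatorname{dist}(\epsilon,\mathcal C).
\]
Fact (F2) applies to $\epsilon$, and to $m-\bar m$ given $Y$. As $\xi\lambda/4=3c_0\sqrt{n\log p}$, a union bound over the columns shows that each of these vectors lies outside $\mathcal C$ with probability at most $2p^{-7/2}<1/2$. Each distance is thus a $1$-Lipschitz function with median zero. By (F2) again, its fourth moment is universally bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lasso}]
We adapt the usual LASSO argument~\cite{BRT}. Let $d=v_\sigma-\beta$ and $J=\operatorname{supp}(\beta)\cup\{1\}$, so $|J|\le2s$. Comparing the objective in~\eqref{phi} at $v_\sigma$ and at $\beta$ gives
\[
\tfrac12|Xd|^2\le(m-X\beta)^TXd+\sigma Ka^Td+\lambda(|d_J|_1-|d_{J^c}|_1).
\]
The first term on the right is at most $\xi\lambda|d|_1+D|Xd|$, and the second is at most $\xi\lambda|d|_1$. Therefore
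\[
\tfrac12|Xd|^2+\xi\lambda|d|_1\le D|Xd|+\lambda\big\{(1+3\xi)|d_J|_1-(1-3\xi)|d_{J^c}|_1\big\}.
\]
Because $(1+3\xi)/(1-3\xi)=c_2$, the last term is positive only when $d$ is in the cone of Assumption~\ref{a2}. So it is always at most
\[
\frac{2\lambda\sqrt{2s}\,|Xd|}{\kappa\sqrt n}\le\frac{|Xd|^2}8+\frac{16\lambda^2s}{\kappa^2n}.
\]
Combine this with $D|Xd|\le|Xd|^2/8+2D^2$.
\end{proof}

\section{Proof of Theorem~\ref{ext}.}\label{sec:ext}

Properties (i) and (iii) have already been proved.

\medskip\noindent\emph{Part (a).} We are in Case A, so \eqref{B} and~\eqref{delta} hold, and some $d$ has $Xd=z$ and $a^Td=0$. Identity~\eqref{R} holds for this $d$, but $z^Tr_\sigma$ need not vanish. With $\bar m=\mu_Ym$,
\[
z^Tr_\sigma=z^T(m-\bar m)+z^T(\bar m-Y)+z^T\epsilon-z^TX(v_\sigma-\beta).
\]
By (F2), $\mu_Y|z^T(m-\bar m)|\le1$. From $\mu_Y\partial_dU=0$ and~\eqref{grad}, $|z^T(\bar m-Y)|\le\rho\,\mu_Y|z^Tr_\sigma|+1$. Hence
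\[
(1-\rho)\,\mu_Y|z^Tr_\sigma|\le2+|z^T\epsilon|+\mu_Y|X(v_\sigma-\beta)| .
\]
By Lemmas~\ref{loc} and~\ref{lasso}, the right side has expectation at most $C\sqrt{s\log p}$. Writing $\omega=s\log p/\sqrt n$, we obtain
\[
\E_\beta|R|\le C\Big(\frac1{\rho K}+\frac{s\log p}K+\rho\sqrt{s\log p}+\frac1{\sqrt n}\Big)\le C(\omega+\sqrt\omega).
\]
The claim follows from (F3) and $\Err(\Pi)\le1$.

\medskip\noindent\emph{Part (b).} Almost surely $\col(X)=\R^n$ and we are in Case A. As in the frequentist analyses~\cite{JM18,BZ}, the gain comes from an independence property of Gaussian designs. To use it, we must first remove the dependence of the fits on $a$. All limits below are uniform over $\beta\in\B_s$.

By~\cite{RWY,RZ} there are constants $c_0,\kappa$, depending only on $c_4$, such that whenever $k\log p=o(n)$ the following hold with probability tending to one:
\begin{equation}\label{design}
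\begin{aligned}
|Xd|&\le c_0\sqrt n\,|d|&&\text{if }|d|_0\le k,\\
|Xd|&\ge\kappa\sqrt n\,|d_J|&&\text{if }|J|\le k\text{ and }|d_{J^c}|_1\le3|d_J|_1 .
\end{aligned}
\end{equation}
Take $M_0=576c_0^2/\kappa^2$ and $k=\lceil(M_0+4)s\rceil$. Note that $\xi=1/6$. Put $W=(I-zz^T)X$. Given $X_1$, the vector $a_{-1}$ is $\N(0,\Sigma_{-1,-1})$ and independent of $(W,\epsilon)$. So the event $\Omega$ on which \eqref{design} holds and $|a|_\infty\le2\sqrt{c_4\log p}$ has probability tending to one. On $\Omega$ we have $K|a|_\infty\le\lambda/6$ for large $n$.

Fix $X\in\Omega$ and $m$ with $D(m)=0$. Let $S=\{1\}\cup\{j:|X_j^Tr_0|>\lambda/2\}$, which contains the support of $v_0$. Each $j\in S\setminus\{1\}$ has $|X_j^TX(v_0-\beta)|\ge\lambda/3$. If there are $k'\le k$ such indices, or more, then \eqref{design} and Lemma~\ref{lasso} give
\[
k'\lambda^2/9\le c_0^2n|X(v_0-\beta)|^2\le64c_0^2\lambda^2s/\kappa^2 .
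\]
Hence $|S|\le M_0s+1$. In particular $v_0-\beta$ is $k$-sparse, and by~\eqref{design},
\begin{equation}\label{l2}
|v_0-\beta|^2\le Cs(\log p)/n .
\end{equation}

By the optimality conditions, moving from $v_0$ to $v_0+h$ raises the objective in~\eqref{phi} with $\sigma=0$ by at least $|Xh|^2/2+\lambda|h_{S^c}|_1/2$. So for $\sigma=\pm1$, the quantity $\chi_\sigma=\varphi_0-\sigma Ka^Tv_0-\varphi_\sigma$ satisfies
\[
0\le\chi_\sigma\le\max_h\Big\{K|a|_\infty\big(|h_S|_1-|h_{S^c}|_1\big)-\tfrac12|Xh|^2\Big\}\le\frac{K^2|a|_\infty^2|S|}{2\kappa^2n}=o(1).
\]
Thus, uniformly on $\Omega\cap\{D=0\}$,
\begin{equation}\label{untilt}
\bar\varphi=\varphi_0-\frac{\chi_++\chi_-}2=\varphi_0+o(1),\qquad f=a^Tv_0+\frac{\chi_+-\chi_-}{2K}=a^Tv_0+o(1).
\end{equation}

Let $\nu_Y$ be the law~\eqref{marg} with $\Psi(m)=\rho\varphi_0(m)+|z^Tm|/\sqrt n$. On $\Omega$, Lemma~\ref{loc} applies both to $\nu_Y$ and to the posterior of $m$, so both give $\{D=0\}$ expected mass $1-o(1)$. By~\eqref{untilt}, their expected total variation distance tends to zero.

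Since $v_1$ is not penalized, $\varphi_0(m)$ and $(v_0)_{-1}$ are functions of $W$ and $w=(I-zz^T)m$ alone. Under $\nu_Y$, the law of $w$ depends only on $(X_1,W,\epsilon)$, because $(I-zz^T)Y=W\beta+(I-zz^T)\epsilon$. So if $m\sim\nu_Y$, then given $(X_1,W,\epsilon,w)$ the variable $a^T(v_0-\beta)$ is centered normal with variance at most $c_4|(v_0-\beta)_{-1}|^2$. By~\eqref{l2} it tends to zero in probability. The same then holds when $m$ is drawn from the posterior. With~\eqref{untilt} and $L\to\infty$, this gives $\E_\beta(|\Delta|\wedge1)\to0$.

Finally, $\varphi_\pm$ also depend on $m$ only through $w$. So $z^T(m-Y)$ is independent of $\Delta$ under the posterior, and by (F3) its law is within $2/\sqrt n$ of $\N(0,1)$. By~\eqref{theta}, the law of $\Theta$ is within $2/\sqrt n+\mu_Y(|\Delta|\wedge1)$ of $\N(0,1)$.\qed

\section{Proof of Theorem~\ref{sharp}.}

\emph{Lower bound.} Suppose $\Err(\Pi)<u<1/40$. By Markov's inequality, the law of $\Theta$ is within $10u$ of $\N(0,1)$ with probability at least $9/10$. The posterior median then satisfies~\eqref{dstar} with $\delta=40u$. The same argument shows that the posterior median satisfies~\eqref{eff} uniformly if $\Err(\Pi)\to0$.

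\medskip\noindent\emph{Upper bound.} We need to turn an arbitrary estimator into a difference of convex functions. The following lemma, proved at the end of the section, is the main step. Throughout, $G\sim\N(0,I_n)$.

\begin{lemma}\label{lip}
Let $\mathcal K\subset\R^n\times\R$ be nonempty and closed under multiplication by positive scalars. Suppose a measurable $T$ satisfies $\PP\{|T(w+G)-t|>\delta\}\le1/10$ for all $(w,t)\in\mathcal K$. Then some $6\delta$-Lipschitz function $F$ satisfies $\E|F(w+G)-t|\le36\delta$ for all $(w,t)\in\mathcal K$.
\end{lemma}

Let $\hat\beta_1$ satisfy~\eqref{dstar}. Then $T(Y)=z^TY-\tau\hat\beta_1(Y)$ is within $\delta$ of $a^T\beta$ with probability at least $9/10$. Again put $W=(I-zz^T)X$. Changing only the first coordinate of $\beta$ gives a $\beta'\in\B_s$ with $X\beta'=W\beta$ and $a^T\beta'=a^T\beta$. So Lemma~\ref{lip} applies to $\mathcal K=\{(W\beta,a^T\beta):\beta\in\B_s\}$ and provides a function $F$.

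We give $x=z^TXb$ the prior density proportional to $e^{-\delta|x|}$ and make $Qb$ standard normal, each independent of all other coordinates. The derivative of the posterior potential in $x$ is then $\Theta+\Delta+\delta\operatorname{sign}(x)$. By (F3), it suffices to find a log-concave prior on the remaining coordinates for which $\E_\beta|\Delta|\le C\delta$.

First suppose we are in Case B with $|q|\le12\delta$. Give $w=Wb$ the density proportional to $e^{-|w|}$ on $\col(W)$. By (F1), its posterior mean is within distance $1$ of the projection of $Y$ onto $\col(W)$. Since $t=q^Tw$, (F2) gives $\E_\beta|\Delta|\le3|q|\le36\delta$.

In the remaining cases we construct a subspace $\mathcal W$, with orthogonal projection $P$, and a $12\delta$-Lipschitz function $F_1$ such that
\begin{equation}\label{Fone}
\E|F_1(PX\beta+G)-a^T\beta|\le84\delta\qquad(\beta\in\B_s).
\end{equation}
In Case A, take $\mathcal W=\col(W)$ and $F_1=F$. In Case B with $|q|>12\delta$, take $\mathcal W=\col(W)\cap q^\perp$. Write $y'$ for the projection of $y$ onto $q^\perp$. The map $u\mapsto F(y'+uq/|q|^2)$ is a contraction with factor $1/2$, and we let $F_1(y)$ be its fixed point. Then $F_1$ is $12\delta$-Lipschitz and depends only on $y'$. For $y=W\beta+G$,
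\[
|F_1(y)-a^T\beta|\le2\Big|F\Big(y'+\frac{(a^T\beta)q}{|q|^2}\Big)-a^T\beta\Big|\le2|F(y)-a^T\beta|+12\delta\frac{|q^TG|}{|q|},
\]
which gives~\eqref{Fone}.

Let $G_1,G_2$ be independent standard normal vectors on $\mathcal W$ and $\mathcal W^\perp$, and set
\[
g(w)=2\,\E F_1(w+G_1/2+G_2),\qquad w\in\mathcal W .
\]
This function is $24\delta$-Lipschitz, and Gaussian integration by parts shows that its Hessian has operator norm at most $48\delta$. With $w=PXb$, the coordinates $(x,w,t)$ range over all of $\R\times\mathcal W\times\R$, and together with $Qb$ they determine $b$. Give $(w,t)$ the prior potential
\[
\frac{|w|^2}2+\frac{|t-g(w)|}{48\delta}=\max_{\sigma=\pm1}\Big\{\frac{|w|^2}2+\sigma\,\frac{t-g(w)}{48\delta}\Big\}.
\]
Both functions in the maximum are convex, so the prior is log-concave. It is clearly proper.

Let $\nu_Y$ be the law under which $w\sim\N(PY/2,P/2)$ and $t-g(w)$ is an independent Laplace variable of scale $48\delta$. If $Y\sim\PP_\beta$ and $(w,t)\sim\nu_Y$, then $w\sim\N(PX\beta/2,3P/4)$. Hence $w+G_1/2+G_2$ has the law of $PX(\beta/2)+G$. Applying~\eqref{Fone} to $\beta/2$ gives $|\E g(w)-a^T\beta|\le168\delta$. By (F2),
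\begin{equation}\label{expm}
\E_\beta\,\nu_Y e^{|\Delta|/(100\delta)}\le C .
\end{equation}

In Case A, $\nu_Y$ is the posterior of $(w,t)$, and we are done. In Case B, the posterior is $\nu_Y$ reweighted by the remaining likelihood factor $e^{-\ell}$, where $\ell=(\Delta-q^T\epsilon)^2/(2|q|^2)\ge0$. Its relative entropy with respect to $\nu_Y$ is at most $-\log\nu_Ye^{-\ell}\le\nu_Y\ell$. The variational inequality for relative entropy gives
\[
\frac{\mu_Y|\Delta|}{100\delta}\le\nu_Y\ell+\log\nu_Ye^{|\Delta|/(100\delta)} .
\]
By~\eqref{expm} and $|q|>12\delta$, the right side has universally bounded expectation. Thus $\Err(\Pi)\le C\delta$. Let $\delta\downarrow\delta^*$, and recall that $\Err(\Pi)\le1$ for every prior.

\medskip\noindent\emph{The hypotheses of Theorem~\ref{yang}.} Let $\hat\beta$ minimize $|Y-Xb|$ over $\B_s$, and put $d=\hat\beta-\beta$. Then $|d|_0\le3s$ and $|Xd|^2\le2\epsilon^TXd$. A union bound over supports gives $|Xd|\le C\sqrt{s\log p}$ with probability at least $9/10$. On that event, Assumption~\ref{a2} gives $|d|_1\le Cs\sqrt{(\log p)/n}$. The first coordinate is unconstrained, so $z^T(Y-X\hat\beta)=0$, that is, $\tau d_1-z^T\epsilon=-a^Td$. Assumption~\ref{a1} and $|X_1|=O(\sqrt n)$ give $|a|_\infty=O(\sqrt{\log p})$. Hence $\delta^*=O(s\log p/\sqrt n)$.\qed

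\begin{proof}[Proof of Lemma~\ref{lip}]
For $k\ge0$ let $r_k=10\cdot2^k$ and $\gamma_k=(1+r_k^2)^{1/2}$, and define
\[
\pi_k(y,t)=\PP\Big\{\Big|\gamma_kT\Big(\frac{y+r_kG}{\gamma_k}\Big)-t\Big|>\gamma_k\delta\Big\}.
\]
The total variation distance between $\N(y,r^2I)$ and $\N(y',r^2I)$ is at most $|y-y'|/(2r)$. So $\pi_k(\cdot,t)$ is $1/(2r_k)$-Lipschitz. Let $(w,t)\in\mathcal K$. The hypothesis at $(w,t)/\gamma_k$ gives $\E\pi_k(w+G,t)\le1/10$. By (F2) and Chebyshev's inequality,
\[
\PP\{\pi_k(w+G,t)>1/5\}\le25/r_k^2=4^{-k-1}.
\]
These bounds sum to $1/3$. So with probability at least $2/3$, the pair $(w+G,t)$ belongs to
\[
\mathcal A=\{(y,t):\pi_k(y,t)\le1/5\text{ for all }k\ge0\}.
\]

Take $(y,t),(y',t')\in\mathcal A$, and the smallest $k$ with $|y-y'|\le r_k$. Then
\[
\pi_k(y,t)+\pi_k(y,t')\le\tfrac15+\tfrac15+\tfrac12<1,
\]
so some number is within $\gamma_k\delta$ of both $t$ and $t'$. Since $r_k\le10+2|y-y'|$,
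\[
|t-t'|\le2\gamma_k\delta\le3r_k\delta\le30\delta+6\delta|y-y'| .
\]
Now use McShane's extension formula~\cite{McS},
\[
F(y)=\inf_{(y',t')\in\mathcal A}\{t'+6\delta|y-y'|\}.
\]
For $(y,t)\in\mathcal A$ we have $t-30\delta\le F(y)\le t$. In particular $F$ is finite and $6\delta$-Lipschitz. For $(w,t)\in\mathcal K$, the variable $F(w+G)$ therefore has a median within $30\delta$ of $t$. Its mean absolute deviation from the median is at most its standard deviation, which is at most $6\delta$ by (F2).
\end{proof}

\end{document}
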